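\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[top=3cm,bottom=3cm,left=3.2cm,right=3.2cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\proj}{\operatorname{proj}}
\newcommand{\Proj}{\operatorname{Proj}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}

\title{Catching-Up Algorithm with Outer Approximations\\ for Moreau's Sweeping Processes: A Cube-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the catching-up algorithm when each projection is taken onto an outer approximation of the moving set. The approximation has accuracy $\eta$ and may change arbitrarily from one time step to the next. The theory of inexact projections requires $\eta=o(\mu)$, where $\mu$ is the step size. We prove that, for approximations with modulus of subsmoothness $\omega$, the necessary and sufficient condition for guaranteed convergence is $\eta\,\omega(\eta)^2=o(\mu)$. For prox-regular approximations it reads $\eta=o(\mu^{1/3})$, and the worst-case error for $\eta\geq2\mu$ has exact order $(\eta^3/\mu)^{1/4}$. The sufficiency follows from a shadowing theorem and covers prox-regular and subsmooth moving sets in Hilbert spaces. For a fixed prox-regular set in finite dimension we obtain a dichotomy: the cube-root condition is necessary if the normal cone at some nonisolated point contains a half-plane, and otherwise $\eta\to0$ suffices. The results yield stopping rules for primal-dual methods in complementarity dynamical systems.
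\end{abstract}

\section{Introduction}

Moreau's sweeping process \cite{Moreau71,Moreau77} describes a point that is kept in a moving set $C(t)$ by a normal reaction. It appears in elastoplasticity, contact mechanics, crowd motion and nonsmooth circuits. Its basic discretization is the catching-up algorithm, in which the current point is projected onto the next value of $C$. The convergence of this method is well understood for convex and for uniformly prox-regular sets \cite{Moreau77,BT05,ET05}.

Exact projections are seldom available. Garrido and Vilches \cite{GV24} allowed feasible projections with an error $\varepsilon$ in the squared distance, and Cao and Saoud \cite{CS26} recently studied variable steps and accumulated errors for fixed convex sets. Garrido, Lioi and Vilches \cite{GLV25} removed the feasibility requirement. Their $\varepsilon$-$\eta$ approximate projection onto $S$ may lie in any closed set $S_\eta$ with
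\[
S\subset S_\eta\subset S+\eta\B ,
\]
and they prove convergence when $\varepsilon=o(\mu^2)$ and $\eta=o(\mu)$, where $\mu$ is the time step.

In \cite{GLV25}, the set $S_\eta$ only locates the output. In a computation, however, it is often the set onto which one actually projects, because constraints have been relaxed, discarded or replaced by cuts. This suggests the question that we address: \emph{if one projects onto $S_\eta$, and $S_\eta$ has some regularity, how large may $\eta$ be compared with $\mu$?} No relation is assumed between the sets used at different steps.

We show that the answer is
\[
\eta\,\omega(\eta)^2=o(\mu),
\]
where $\omega$ is the modulus of subsmoothness of the approximating sets. For prox-regular $C(t)$ and exact projections onto the approximations, the main cases are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
Outer approximations & Condition & Order of the error\\
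\hline
convex, $\omega=0$ & $\eta\to0$ & $\sqrt{\eta+\mu}$\\
prox-regular, $\omega(r)=r/(2\rho)$ & $\eta=o(\mu^{1/3})$ & $\sqrt\mu+(\eta^3/\mu)^{1/4}$\\
subsmooth, $\omega(r)=r^\alpha$, $0<\alpha<1$ & $\eta=o(\mu^{1/(1+2\alpha)})$ & $\big((\eta+\mu)^{1+2\alpha}/\mu\big)^{1/(2+2\alpha)}$\\
\hline
\end{tabular}
\end{center}
The condition of \cite{GLV25} is the formal limit $\alpha\to0$. For every $\omega\neq0$, our condition is necessary and our error bound is attained when $\eta\geq2\mu$, already for a fixed line in $\R^3$ and a constant force. We also determine the prox-regular sets in $\R^d$ for which the cube-root condition is needed. They are those having a \emph{thin edge}, that is, a nonisolated point whose normal cone contains a half-plane. For all the others, $\eta\to0$ is enough. In particular, no set has an intermediate threshold.

The convex line of the table is a reference point only: it follows from Moreau's monotonicity argument \cite{Moreau77} and the Fej\'er inequality familiar from outer approximation methods \cite{Com00}. In the nonconvex case, the usual estimates depend on the length of the discrete trajectory. The scheme of Venel \cite{Ven11}, whose order $1/2$ was established in \cite{BV13}, uses convex \emph{inner} approximations and has bounded velocities, as do the schemes of \cite{GV24,GLV25}. For rapidly varying sets, length bounds are obtained from interior cone conditions \cite{Sai87,CMM03,KMR22,GKV26}. In our setting the length can be of order $\sqrt{\eta/\mu}$, and so can tend to infinity while the method converges. We therefore construct an \emph{exact} catching-up sequence that follows the computed one under a small additional force. The idea of steering an auxiliary motion towards a given one comes from the guide constructions of Krasovskii and Subbotin \cite{KS88}.

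Section~\ref{S2} contains the preliminary lemmas, and Section~\ref{S3} presents the algorithm and the shadowing theorem. Prox-regular and subsmooth moving sets are treated in Sections~\ref{S4} and~\ref{S5}. In Section~\ref{S6} we prove the optimality of these results and the dichotomy for fixed sets. Section~\ref{S7} deals with complementarity systems, and Section~\ref{S8} lists what remains open.

\section{Mathematical Preliminaries}\label{S2}

Throughout, $\H$ is a separable real Hilbert space with closed unit ball $\B$, and $\B(x,r)$ is the open ball of center $x$ and radius $r$. Let $S\subset\H$ be nonempty and closed. We write $d_S$ for its distance function, and $N^P(S;\cdot)\subset N(S;\cdot)$ for its proximal and Clarke normal cones. The set $S$ is \emph{ball compact} if $S\cap r\B$ is compact for all $r>0$. For $\varepsilon\geq0$ we put
\[
\proj_S^\varepsilon(w):=\{z\in S:\|w-z\|^2\leq d_S^2(w)+\varepsilon\},\qquad \Proj_S(w):=\proj^0_S(w),
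\]
and we write $\proj_S(w)$ for the nearest point when it is unique. We use two standard facts.
\begin{itemize}
\item[(F1)] The points $w$ with $\Proj_S(w)\neq\emptyset$ are dense in $\H$ \cite[Corollary 1.6.2]{CLSW}.
\item[(F2)] If $S\subset\R^d$ is given near $z$ by finitely many $C^1$ inequalities whose active gradients at $z$ are positively linearly independent, then every element of $N^P(S;z)$ is a nonnegative combination of these gradients \cite[Theorem 6.14]{RW}.
\end{itemize}

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega\colon\R_+\to\R_+$ with $\omega(0)=0$. It is subadditive, and $\omega(\lambda r)$ lies between $\omega(r)$ and $\lambda\omega(r)$ for all $\lambda,r\geq0$.

\begin{definition}
A closed set $S$ is \emph{$\omega$-regular} if
\[
\langle\zeta,y-z\rangle\leq\|\zeta\|\,\|y-z\|\,\omega(\|y-z\|)\quad\text{for all }y,z\in S\text{ and }\zeta\in N^P(S;z).
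\]
\end{definition}

This is a quantitative form of subsmoothness \cite{ADT05}. Recall that a family of closed sets is \emph{equi-uniformly subsmooth} if for each $\kappa>0$ there is $r>0$ such that $\langle\zeta_1-\zeta_2,z_1-z_2\rangle\geq-\kappa\|z_1-z_2\|$ whenever $z_1,z_2$ belong to a member $S$ of the family, $\|z_1-z_2\|\leq r$ and $\zeta_i\in N(S;z_i)\cap\B$. Such a family is $\omega$-regular for a common modulus. Indeed, the supremum of $\langle\zeta,y-z\rangle/\|y-z\|$ over the family, over $\zeta\in N^P(S;z)\cap\B$ and over $0<\|y-z\|\leq r$ is at most $1$ and tends to $0$ with $r$, and one takes its least concave majorant.

Convex sets are $\omega$-regular for every $\omega$. The choice $\omega(r)=r/(2\rho)$ defines the \emph{$\rho$-uniformly prox-regular} sets. For such a set (see \cite{CT10}), the cones $N^P$ and $N$ coincide, $\proj_S$ is well defined where $d_S<\rho$, and $d_S$ is $C^1$ where $0<d_S<\rho$. If $u$ is a unit normal at $p$, then $\B(p+\rho u,\rho)$ does not meet $S$, so $d_S(p+su)=s$ for $0\leq s\leq\rho$. Finally, if $\zeta\in N^P(S;p)$, $\|a-p\|\leq\kappa$ and $d_S(b)\leq\kappa$, the definition gives
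\begin{equation}\label{near}
\langle\zeta,b-a\rangle\leq\|\zeta\|\Big(2\kappa+\frac{\|b-a\|^2+4\kappa^2}{\rho}\Big).
\end{equation}

The first lemma is a variant of \cite[Lemma 1]{GV24}.

\begin{lemma}\label{normal}
If $S$ is closed and $z\in\proj_S^\varepsilon(w)$, there are $p\in S$ and $v\in N^P(S;p)$ with $\|p-z\|\leq2\sqrt\varepsilon$ and $\|w-p-v\|\leq2\sqrt\varepsilon$.
\end{lemma}
\begin{proof}
For $\varepsilon=0$, take $p=z$ and $v=w-z$. For $\varepsilon>0$, let $m:=(w+z)/2$ and use (F1) to find $m_j\to m$ and $p_j\in\Proj_S(m_j)$. We have $\limsup\|p_j-m\|\leq\|w-z\|/2$ and $\|p_j-w\|^2\geq\|w-z\|^2-\varepsilon$. The identity
\[
\|p_j-w\|^2+\|p_j-z\|^2=2\|p_j-m\|^2+\tfrac12\|w-z\|^2
\]
then yields $\limsup\|p_j-z\|^2\leq\varepsilon$. The proximal normal $v_j:=2(m_j-p_j)$ satisfies $w-p_j-v_j=p_j-z+2(m-m_j)$, so $(p_j,v_j)$ works for large $j$.
\end{proof}

The next estimate does not involve the length of the projection step. This is the source of the square $\omega^2$ in our condition.

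\begin{lemma}\label{step}
Let $S$ be $\omega$-regular, $y\in S$ and $z\in\proj_S^\varepsilon(w)$. If $\|w-y\|\leq2r$ and $3\sqrt\varepsilon\leq r$, then
\[
\|z-y\|\leq\big(\|w-y\|^2+625\,r^2\omega(r)^2\big)^{1/2}+4\sqrt\varepsilon .
\]
\end{lemma}
\begin{proof}
Take $p,v$ from Lemma~\ref{normal} and set $D:=\|p-y\|$. Since $\|z-w\|\leq2r+\sqrt\varepsilon$, we have $D\leq4r+3\sqrt\varepsilon\leq5r$, and thus $D\omega(D)\leq25r\omega(r)$. Moreover,
\[
\|p+v-y\|^2\geq D^2-2\|v\|D\omega(D)+\|v\|^2\geq D^2-D^2\omega(D)^2 .
\]
We conclude with $\|p+v-y\|\leq\|w-y\|+2\sqrt\varepsilon$ and $\|z-y\|\leq D+2\sqrt\varepsilon$.
\end{proof}

The last lemma recognizes a given step as a projection onto a regular outer approximation.

\begin{lemma}\label{realize}
Let $C\subset\R^d$ be $\rho$-uniformly prox-regular and $0<2\eta\leq R\leq\rho$. Suppose that $d_C(z)\leq\eta$, $\|v\|<R$ and
\begin{equation}\label{cert}
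\langle v,y-z\rangle\leq\frac{\|v\|}{2R}\|y-z\|^2\quad\text{for all }y\in C.
\end{equation}
Then there is an $(R/4)$-uniformly prox-regular set $S$ such that $C\subset S\subset C+\eta\B$ and $z=\proj_S(z+v)$.
\end{lemma}
\begin{proof}
If $v\neq0$, let $o:=z+Rv/\|v\|$ and $S:=\{y:d_C(y)\leq\eta,\ \|y-o\|\geq R\}$. If $v=0$, omit the second constraint. By \eqref{cert}, $C\subset S$. Clearly $z\in S$, and $z=\proj_S(z+v)$ because $\|v\|<R$.

Fix $y\in S$. If the first constraint is active at $y$, its gradient is $u_1:=(y-p)/\eta$, where $p:=\proj_C(y)$, and $\B(p+\rho u_1,\rho-\eta)$ does not meet $S$. If the second is active, its outer unit normal is $u_2:=(o-y)/R$. As $\rho-\eta\geq R/2$, we have, respectively,
\[
\langle u_1,y'-y\rangle\leq\frac{\|y'-y\|^2}{R},\qquad\langle u_2,y'-y\rangle\leq\frac{\|y'-y\|^2}{2R}\qquad\text{for all }y'\in S.
\]
When both are active, the choice $y'=p$ gives $\langle u_1,u_2\rangle\geq-\eta/(2R)\geq-1/4$. Hence $\lambda_1+\lambda_2\leq2\|\lambda_1u_1+\lambda_2u_2\|$ for $\lambda_1,\lambda_2\geq0$. By (F2), every $\zeta\in N^P(S;y)$ therefore satisfies $\langle\zeta,y'-y\rangle\leq2\|\zeta\|\,\|y'-y\|^2/R$.
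\end{proof}

\section{Catching-Up Algorithm with Outer Approximations}\label{S3}

We consider the sweeping process
\begin{equation}\label{SP}
\dot x(t)\in-N(C(t);x(t))+F(t,x(t))\quad\text{a.e. }t\in[0,T],\qquad x(0)=x_0\in C(0),
\end{equation}
under the following standing assumptions.
\begin{itemize}
\item[$(\H^C)$] The sets $C(t)$ are nonempty, closed and $\omega_C$-regular for some modulus $\omega_C$, and $\operatorname{Haus}(C(t),C(s))\leq L_C|t-s|$ for all $t,s\in[0,T]$.
\item[$(\H^F_1)$] The map $F$ has a selection $f\colon[0,T]\times\H\to\H$ that is measurable in $t$ and satisfies $\|f(t,x)\|\leq M$.
\end{itemize}
Fix a modulus $\omega$, tolerances $\varepsilon,\eta\geq0$ and an integer $n\geq1$. Let $\mu:=T/n$ and $t_k:=k\mu$. At step $k\in\{0,\dots,n-1\}$, one chooses \emph{any} $\omega$-regular set $S_{k+1}$ such that
\begin{equation}\label{outer}
C(t_{k+1})\subset S_{k+1}\subset C(t_{k+1})+\eta\B ,
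\end{equation}
possibly depending on the previous iterates, and then takes
\begin{equation}\label{alg}
x_{k+1}\in\proj^\varepsilon_{S_{k+1}}(x_k+q_k),\qquad q_k:=\int_{t_k}^{t_{k+1}}f(s,x_k)\,\mathrm ds .
\end{equation}
We call $(x_k)_{k=0}^n$ a \emph{run}. Since $d_{S_{k+1}}\leq d_{C(t_{k+1})}$, each step is an $\varepsilon'$-$\eta$ approximate projection onto $C(t_{k+1})$ in the sense of \cite[Definition 2.5]{GLV25}, for every $\varepsilon'>\varepsilon$. When $n$ varies, we write $\mu_n,\eta_n,\varepsilon_n$, and we identify a run with the step function equal to $x_k$ on $[t_k,t_{k+1}[$ and to $x_n$ at $T$.

We abbreviate
\[
\sigma:=\eta+\mu,\qquad\Lambda:=L_C+M+2,\qquad\Theta:=\frac{\sigma\,\omega(\sigma)^2}{\mu}.
\]
From $\sigma\leq2\max\{\eta,\mu\}$ we obtain
\begin{equation}\label{Theta}
\frac{\eta\,\omega(\eta)^2}{\mu}\leq\Theta\leq8\,\frac{\eta\,\omega(\eta)^2}{\mu}+8\,\omega(\mu)^2 .
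\end{equation}

The following shadowing theorem is the main tool of the paper. It turns the error in the sets into a small error in the force.

\begin{theorem}\label{shadow}
Assume $(\H^C)$ and $(\H_1^F)$. Let $r>0$ be such that
\begin{equation}\label{delta}
\delta:=1250\,\Lambda^2\Big(\frac{\sigma}{r}+\omega_C(r)+\frac{r\,\omega(r)^2}{\mu}+\frac{\sqrt\varepsilon}{\mu}\Big)\leq1 .
\end{equation}
Then, for every run $(x_k)$, there are points $y_k$ and vectors $g_k$ such that $y_0=x_0$ and, for all $k$:
\begin{enumerate}[(a)]
\item $y_{k+1}\in\Proj_{C(t_{k+1})}(y_k+q_k+\mu g_k)$ and $\|g_k\|\leq2\delta$;
\item $\nu_k:=(y_k+q_k+\mu g_k-y_{k+1})/\mu$ belongs to $N^P(C(t_{k+1});y_{k+1})\cap\Lambda\B$;
\item $\|x_k-y_k\|\leq r$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{delta}, $\Lambda\sigma\leq r/2$ and $3\sqrt\varepsilon\leq r$. Suppose that $y_k\in C(t_k)$ and $\|x_k-y_k\|\leq r$. Put
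\[
w:=x_k+q_k,\qquad\bar u:=y_k+q_k+\frac{\delta\mu}{r}(x_k-y_k).
\]
Then $\|\bar u-w\|=(1-\delta\mu/r)\|x_k-y_k\|\leq r-\delta\mu$. By (F1), there is a point $u$ with $\|u-\bar u\|\leq\delta\mu/2$ that has a nearest point $y_{k+1}$ in $C(t_{k+1})$. Define $g_k:=(u-y_k-q_k)/\mu$. This gives (a). It also gives (b), because
\[
\mu\|\nu_k\|=d_{C(t_{k+1})}(u)\leq L_C\mu+\|u-y_k\|\leq\Lambda\mu .
\]
Furthermore,
\[
\|u-w\|\leq s:=r-\delta\mu/2,\qquad\|w-y_{k+1}\|\leq r+\Lambda\mu\leq3r/2 .
\]

We now prove (c) at the index $k+1$. Since $d_{C(t_k)}(x_k)\leq\eta$, there is $c\in C(t_{k+1})$ with $\|w-c\|\leq\Lambda\sigma$, and then $\|c-y_{k+1}\|\leq2r$. The $\omega_C$-regularity of $C(t_{k+1})$ implies
\[
\langle\nu_k,w-y_{k+1}\rangle\leq\Lambda\big(\Lambda\sigma+4r\omega_C(r)\big).
\]
Expanding the square of $u-w=(y_{k+1}-w)+\mu\nu_k$, we deduce
\[
\|w-y_{k+1}\|^2\leq s^2+2\Lambda\mu\big(\Lambda\sigma+4r\omega_C(r)\big).
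\]
By the first inclusion in \eqref{outer}, $y_{k+1}\in S_{k+1}$. Hence Lemma~\ref{step} applies and gives
\[
\|x_{k+1}-y_{k+1}\|\leq(s^2+A)^{1/2}+4\sqrt\varepsilon,\qquad A:=2\Lambda^2\mu\sigma+8\Lambda\mu r\omega_C(r)+625\,r^2\omega(r)^2 .
\]
As $s\geq r/2$, we have $(s^2+A)^{1/2}\leq s+A/r$. Finally, $A/r+4\sqrt\varepsilon\leq\delta\mu/2$ by the definition of $\delta$. Thus $\|x_{k+1}-y_{k+1}\|\leq r$.
\end{proof}

We interpolate the points $y_k$ by the absolutely continuous function $y(\cdot)$ with $y(0)=x_0$ and
\begin{equation}\label{interp}
\dot y(t)=f(t,x_k)+g_k-\nu_k\quad\text{for a.e. }t\in\,]t_k,t_{k+1}[ .
\end{equation}
It satisfies $y(t_k)=y_k$, $\|\dot y\|\leq2\Lambda$ and $d_{C(t)}(y(t))\leq3\Lambda\mu$.

\section{The Case of Prox-Regular Moving Sets}\label{S4}

In this section the sets $C(t)$ are $\rho$-uniformly prox-regular, so that $\omega_C(r)=r/(2\rho)$. We also assume:
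\begin{itemize}
\item[$(\H_2^F)$] $F=\{f\}$, and $f(t,\cdot)$ is $L$-Lipschitz for all $t\in[0,T]$.
\end{itemize}
By \cite{ET05}, problem \eqref{SP} then has a unique solution $x(\cdot)$, and its reaction $\zeta(t):=f(t,x(t))-\dot x(t)$ satisfies $\|\zeta(t)\|\leq L_C+M$ a.e. In particular, $\|\dot x\|\leq2\Lambda$.

For $\omega\neq0$, define $r_*>0$ and $E$ by
\begin{equation}\label{E}
r_*\,\omega(r_*)=\sqrt{\mu\sigma},\qquad E:=\frac{\sigma}{r_*}.
\end{equation}
The number $\sqrt\Theta=E\,\omega(Er_*)/\omega(r_*)$ lies between $E$ and $E^2$. Together with \eqref{Theta}, this shows that
\begin{equation}\label{equiv}
E_n\to0\quad\Longleftrightarrow\quad\eta_n\,\omega(\eta_n)^2/\mu_n\to0 .
\end{equation}
For $\omega=0$, we set $r_*:=E:=\sqrt\sigma$.

\begin{theorem}\label{rate}
There are $c,K>0$, depending only on $T,L_C,M,L,\rho$ and $\omega$, such that every run with $\sigma\leq1$ and $E+\sqrt\varepsilon/\mu\leq c$ satisfies
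\[
\max_{0\leq k\leq n}\|x_k-x(t_k)\|\leq K\Big(E+\frac{\sqrt\varepsilon}{\mu}\Big).
\]
In particular, the runs converge uniformly to $x(\cdot)$ whenever
\begin{equation}\label{law}
\eta_n\to0,\qquad\frac{\eta_n\,\omega(\eta_n)^2}{\mu_n}\to0,\qquad\frac{\varepsilon_n}{\mu_n^2}\to0 .
\end{equation}
\end{theorem}
\begin{proof}
The letter $K$ stands for constants of the stated kind. Suppose that $\omega\neq0$, and let $r_1$ solve $r_1\omega(r_1)=1$. Since $r_*\omega(r_*)\leq\sigma\leq1$, we have $r_*\leq r_1$, and concavity gives $\omega(r_*)\geq r_*/r_1^2$. Hence $r_*\leq r_1\sqrt\sigma$, from which
\[
\sqrt\mu\leq\sqrt\sigma\leq r_1E,\qquad r_*\leq r_1^2E .
\]
Moreover, $r_*\omega(r_*)^2/\mu=E$. Thus, for $r=r_*$, the number $\delta$ in \eqref{delta} satisfies
\begin{equation}\label{small}
\sqrt\mu+r_*+\delta\leq K\big(E+\sqrt\varepsilon/\mu\big).
\end{equation}
This inequality is immediate when $\omega=0$. For $c$ small we have $\delta\leq1$, and Theorem~\ref{shadow} applies.

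Let $y(\cdot)$ be given by \eqref{interp}, and put $e:=y-x$. For a.e. $t\in\,]t_k,t_{k+1}[$,
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|e\|^2=\langle f(t,x_k)-f(t,x)+g_k,e\rangle+\langle\nu_k,x-y\rangle+\langle\zeta,y-x\rangle .
\]
The first term is at most $\big(L(r_*+2\Lambda\mu+\|e\|)+2\delta\big)\|e\|$. To the other two we apply \eqref{near} with $\kappa=3\Lambda\mu$, on $C(t_{k+1})$ at $y_{k+1}$ and on $C(t)$ at $x(t)$, respectively. Each is at most $K(\mu+\|e\|^2)$. Therefore
\[
\frac{\mathrm d}{\mathrm dt}\|e\|^2\leq K\big(\|e\|^2+\mu+r_*^2+\delta^2\big).
\]
Gronwall's inequality gives $\|e\|\leq K(\sqrt\mu+r_*+\delta)$. The estimate follows from \eqref{small} and $\|x_k-y_k\|\leq r_*$, and the convergence follows from \eqref{equiv}.
\end{proof}

\begin{remark}[Rate of convergence]
If $\omega(r)=\kappa r^\alpha$ with $0<\alpha\leq1$, then $E=(\kappa^2\sigma^{1+2\alpha}/\mu)^{1/(2+2\alpha)}$. For uniformly prox-regular outer approximations, we obtain
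\[
\max_k\|x_k-x(t_k)\|\leq K\Big(\sqrt\mu+\Big(\frac{\eta^3}{\mu}\Big)^{1/4}+\frac{\sqrt\varepsilon}{\mu}\Big).
\]
With $\varepsilon=0$, the tolerance $\eta=\mu$, which is outside the scope of \cite{GLV25}, retains the classical order $1/2$.
\end{remark}

The next result removes the coupling between $\eta$ and $\mu$ under a condition on the normal cones along the solution. A \emph{half-plane} is a set $\R_+e_1+\R e_2$ with $e_1,e_2$ orthonormal. A closed convex cone that contains no half-plane is either pointed or a line. In the pointed case we bound the length of the run by the classical argument of \cite{Sai87,CMM03}. The case of a line is not covered by interior cone conditions and requires a different function.

\begin{theorem}\label{free}
Let $\H=\R^d$ and $\varepsilon=0$, and let the sets $C(t)$ and $S_k$ be $\rho$-uniformly prox-regular. Assume that, for every $t\in[0,T]$, the cone $N(C(t);x(t))$ contains no half-plane. Then there are $\sigma_0,K>0$, independent of $n$, $\eta$ and the run, such that
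\[
\max_{0\leq k\leq n}\|x_k-x(t_k)\|\leq K\sqrt{\eta+\mu}\quad\text{whenever }\eta+\mu\leq\sigma_0 .
\]
\end{theorem}
\begin{proof}
Let $G$ be the set of triples $(t,z,u)$ such that $\|u\|=1$ and
\[
\langle u,y-z\rangle\leq\|y-z\|^2/(2\rho)\quad\text{for all }y\in C(t).
\]
The set $G$ is closed. If $z\in C(t)$, then $(t,z,u)\in G$ exactly when $u$ is a unit normal to $C(t)$ at $z$. Put $w_k:=x_k+q_k$ and $v_k:=w_k-x_{k+1}$. By \eqref{outer}, $\|v_k\|\leq d_{C(t_{k+1})}(w_k)\leq\Lambda\sigma$, and $(t_{k+1},x_{k+1},v_k/\|v_k\|)\in G$ if $v_k\neq0$.

\emph{Step 1.} Fix $\bar t\in[0,T]$. We find a neighborhood $U$ of $(\bar t,x(\bar t))$, a number $c>0$ and a function $\Phi(t,z)$, $L_C$-Lipschitz in $t$ and $1$-Lipschitz in $z$, such that
\begin{equation}\label{Phi}
\Phi(t,z+\ell u)\geq\Phi(t,z)+c\,\ell\quad\text{if }(t,z)\in U,\ (t,z,u)\in G,\ 0\leq\ell\leq c .
\end{equation}
Write $\bar N:=N(C(\bar t);x(\bar t))$. Since $G$ is closed and the unit sphere is compact, the vectors $u$ in \eqref{Phi} are as close as we wish to unit vectors of $\bar N$ when $U$ is small.

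If $\bar N$ is pointed, there are a unit vector $\xi$ and $c>0$ such that $\langle\xi,u\rangle\geq2c$ for all unit vectors $u\in\bar N$. We take $\Phi(t,z):=\langle\xi,z\rangle$.

If $\bar N=\R\xi$ with $\|\xi\|=1$, we take $\Phi(t,z):=d_{C(t)}(z)$. Let $(t,z,u)\in G$, $D:=d_{C(t)}(z)$ and $p:=\proj_{C(t)}(z)$. Define $u':=(z-p)/D$ if $D>0$, and $u':=u$ if $D=0$. Then $(t,p,u')\in G$. For $U$ small, $D\leq\rho/2$, and each of $u,u'$ is within $1/10$ of $\xi$ or of $-\xi$. Testing the definition of $G$ with $y=p$ gives $\langle u,u'\rangle\geq-D/(2\rho)\geq-1/4$, which excludes opposite signs. Hence $\|u-u'\|\leq1/5$, and for $0\leq\ell\leq\rho/2$,
\[
d_{C(t)}(z+\ell u)\geq d_{C(t)}(z+\ell u')-\ell/5=D+4\ell/5 .
\]
This proves \eqref{Phi}.

\emph{Step 2.} The graph of $x(\cdot)$ is compact. Hence there are $r_0,c>0$ and a partition of $[0,T]$ into intervals $I_1,\dots,I_m$ such that \eqref{Phi} holds, with some function $\Phi_j$, on each tube $\{(t,z):t\in I_j,\ \|z-x(t)\|\leq r_0\}$. Let $e_k:=\|x_k-x(t_k)\|$. Let $n'$ be the first index with $e_{n'}>r_0/2$, or $n'=n$ if there is none. Since $e_{k+1}\leq e_k+4\Lambda\sigma$, for small $\sigma$ we have $e_k\leq r_0$ for all $k\leq n'$. If $k<n'$ and $t_{k+1}\in I_j$, then
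\[
\Phi_j(t_{k+1},x_{k+1})+c\|v_k\|\leq\Phi_j(t_{k+1},w_k)\leq\Phi_j(t_k,x_k)+\Lambda\mu .
\]
For each $j$ these inequalities telescope, and $\Phi_j$ is bounded on bounded sets. Thus $\sum_{k<n'}\|v_k\|\leq V$, where $V$ does not depend on $n$, $\eta$ or the run.

\emph{Step 3.} Since $x(t_{k+1})\in S_{k+1}$, the prox-regularity of $S_{k+1}$ gives
\[
(1-\|v_k\|/\rho)\,e_{k+1}^2\leq\|w_k-x(t_{k+1})\|^2 .
\]
On the other hand,
\[
w_k-x(t_{k+1})=x_k-x(t_k)+\int_{t_k}^{t_{k+1}}\big(f(s,x_k)-f(s,x(s))+\zeta(s)\big)\,\mathrm ds .
\]
By \eqref{near} with $\kappa=2\Lambda\sigma$, we have $\langle\zeta(s),x_k-x(t_k)\rangle\leq K(\sigma+e_k^2)$. Using also $(\H_2^F)$ and $\|v_k\|\leq\rho/2$, we arrive at
\[
e_{k+1}^2\leq(1+2\|v_k\|/\rho)\big((1+K\mu)e_k^2+K\mu\sigma\big).
\]
Step 2 and the discrete Gronwall inequality give $e_k^2\leq K\sigma e^{2V/\rho}$ for $k\leq n'$. For small $\sigma$ this forces $n'=n$.
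\end{proof}

\begin{remark}\label{growth}
In this section, the bound $\|f\|\leq M$ can be replaced by $\sup_t\|f(t,0)\|<\infty$. Compose $f(t,\cdot)$ with the projection onto a closed ball containing $x([0,T])+\B$. The proofs apply to runs stopped at any index, so the iterates never leave this ball once the error bound is less than $1$.
\end{remark}

\section{The Case of Uniformly Subsmooth Moving Sets}\label{S5}

For subsmooth sets, solutions need not be unique, and we work with compactness as in \cite[Theorem 5.1]{GLV25}. The condition on the tolerances is the same as before. The compactness argument is applied to the shadow sequences, whose velocities are bounded.

\begin{theorem}\label{subsmooth}
Assume $(\H^C)$ and $(\H_1^F)$, and let the sets $C(t)$ be ball compact. Suppose that $F$ has closed convex values and that $F(t,\cdot)$ is upper semicontinuous from $\H$ into $\H$ with its weak topology. If \eqref{law} holds, then every sequence of runs has a subsequence that converges uniformly to a Lipschitz solution of \eqref{SP}.
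\end{theorem}
\begin{proof}
By \eqref{Theta}, $\Theta_n\to0$. Let $\lambda_n:=(\Theta_n+\sigma_n)^{-1/4}\to\infty$ and $r_n:=\lambda_n\sigma_n$. For large $n$,
\[
r_n\leq\sigma_n^{3/4},\qquad\frac{\sigma_n}{r_n}=\frac1{\lambda_n},\qquad\frac{r_n\,\omega(r_n)^2}{\mu_n}\leq\lambda_n^3\Theta_n\leq\Theta_n^{1/4}.
\]
Hence Theorem~\ref{shadow} applies with $r_n\to0$ and $\delta_n\to0$. Let $y^n$ be the function \eqref{interp}, and write its derivative as $\phi^n+g^n-\nu^n$, where $\phi^n(t)=f(t,x_k)$ on $]t_k,t_{k+1}[$.

The functions $y^n$ are $2\Lambda$-Lipschitz, they start at $x_0$, and $d_{C(t)}(y^n(t))\to0$. By ball compactness and the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to a Lipschitz function $x(\cdot)$ with $x(t)\in C(t)$. The corresponding runs have the same limit. We may also assume that $(\phi^n,\nu^n)\rightharpoonup(\phi,\nu)$ in $L^2$. Since $g^n\to0$ uniformly, $\dot x=\phi-\nu$.

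By Mazur's lemma, convex combinations of the tails of $(\phi^n,\nu^n)$ converge strongly at almost every $t$. Fix such a $t$ that is not a grid point. Every open half-space containing $F(t,x(t))$ contains $\phi^n(t)$ for large $n$, by upper semicontinuity. Therefore $\phi(t)\in F(t,x(t))$.

Next, every $c\in C(t)$ is a limit of points of $C(t_{k+1})$, where $t_k<t<t_{k+1}$. Theorem~\ref{shadow}(b) and $(\H^C)$ then give
\[
\limsup_{n}\,\langle\nu^n(t),c-x(t)\rangle\leq\Lambda\|c-x(t)\|\,\omega_C(\|c-x(t)\|).
\]
The same bound holds for $\nu(t)$. Thus $\nu(t)$ is a Fr\'echet normal, and hence a Clarke normal, to $C(t)$ at $x(t)$.
\end{proof}

\section{The Case of a Fixed Set}\label{S6}

We now show that the condition on $\eta$ cannot be improved. In this section $C(t)\equiv C$ and $\varepsilon=0$. In the first construction, the iterates zigzag on one side of a line and advance along it, although the force is orthogonal to the line.

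\begin{theorem}\label{lower}
Let $\omega\neq0$ be a modulus, $C:=\R e_3\subset\R^3$, $f\equiv e_1$ and $x_0:=0$, so that $x(t)\equiv0$. Suppose that $2\mu\leq\eta\leq T/2$ and $\omega(r_*)\leq1/3$. Then there is a run, with a unique nearest point at each step, such that
\[
\|x_n-x(T)\|\geq\frac{T}{24}\,E .
\]
Consequently, if $\eta_n\to0$, all sequences of runs for this problem converge to the solution if and only if $\eta_n\omega(\eta_n)^2/\mu_n\to0$.
\end{theorem}
\begin{proof}
\emph{Step 1: the sets.} Write $y=(y',y_3)\in\R^2\times\R$ and let $\varphi(s):=\int_0^{\max\{s,0\}}\omega$. For a unit vector $u\in\R^2$ and $c\in\R$, define
\[
S(u,c):=\{y:\|y'\|\leq\eta,\ \langle u,y'\rangle\leq\varphi(y_3-c)\}.
\]
Since $\varphi\geq0$, we have $C\subset S(u,c)\subset C+\eta\B$. We claim that $S(u,c)$ is $\omega$-regular.

Let $z\in S(u,c)$. The outer normals of the constraints that may be active at $z$ are $a_1:=(u,-\varphi'(z_3-c))$ and $a_2:=(z',0)$. If both are active, then $\langle a_1,a_2\rangle=\varphi(z_3-c)\geq0$. By (F2), each proximal normal is $\zeta=\lambda_1a_1+\lambda_2a_2$, where $\lambda_i\geq0$, $\lambda_i=0$ for an inactive constraint, and $\lambda_1\leq\|\zeta\|$. For $y\in S(u,c)$ and $\tau:=y_3-z_3$, we get
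\[
\langle\zeta,y-z\rangle\leq\lambda_1\big(\varphi(z_3-c+\tau)-\varphi(z_3-c)-\varphi'(z_3-c)\tau\big)\leq\|\zeta\|\,|\tau|\,\omega(|\tau|),
\]
because $|\varphi'(s+\tau)-\varphi'(s)|\leq\omega(|\tau|)$ by subadditivity. This proves the claim.

For $s>0$, concavity also gives $|\varphi'(s+\tau)-\omega(s)|\leq|\tau|\,\omega(s)/s$ for all $\tau\in\R$. Hence
\begin{equation}\label{phi}
\varphi(s+\tau)-\varphi(s)-\omega(s)\tau\leq\frac{\omega(s)}{2s}\tau^2 .
\end{equation}
We shall also use $s\omega(s)/2\leq\varphi(s)\leq s\omega(s)$.

\emph{Step 2: the parameters.} Put
\[
a:=\mu\lfloor\eta/(2\mu)\rfloor,\qquad b:=\tfrac12\sqrt{a\mu},\qquad\ell:=\sqrt{\mu^2+a\mu}.
\]
Then $\max\{\mu,\eta/4\}\leq a\leq\eta/2$, $a^2+b^2\leq\eta^2$ and $\sqrt{a\mu}\leq\ell\leq\sqrt{2a\mu}$. Define $s>0$ by $\varphi(s)=a\mu/(2\ell)$, and let $\gamma:=\ell\omega(s)$. The bounds on $\varphi$ give
\[
\sqrt{a\mu/8}\leq s\omega(s)\leq\sqrt{a\mu},\qquad\frac{a\mu}{2s}\leq\gamma\leq\frac{a\mu}{s}.
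\]
By \eqref{E}, $s\leq r_*$. Thus $\omega(s)\leq1/3$ and $s^2\geq9a\mu/8$. We conclude that
\begin{equation}\label{gamma}
\frac{a\mu}{2r_*}\leq\gamma<s .
\end{equation}

\emph{Step 3: the run.} As long as $t_k\leq a$, take $S_k:=C+\eta\B$, which gives $x_k=t_ke_1$. At the next step we obtain $z:=(a,b,0)$ by projecting $(a+\mu,0,0)$ onto the convex set
\[
(C+\eta\B)\cap\{y:\langle(\mu,-b,0),y-z\rangle\leq0\}.
\]
This set contains $C$, since $a\mu>b^2$.

Suppose now that $x_k=(a,\pm b,h)$, and let $w:=x_k+\mu e_1$. Define
\[
z:=(a,\mp b,h+\gamma),\qquad u:=(\mu,\pm2b)/\ell,\qquad S_{k+1}:=S(u,\,h+\gamma-s).
\]
Then $\|u\|=1$ and $\langle u,z'\rangle=(a\mu-2b^2)/\ell=\varphi(s)$, so $z\in S_{k+1}$. Moreover, $w-z=\ell\,(u,-\omega(s))$. For $y\in S_{k+1}$, inequality \eqref{phi} yields $\langle w-z,y-z\rangle\leq\frac{\gamma}{2s}\|y-z\|^2$. Therefore
\[
\|y-w\|^2-\|z-w\|^2\geq(1-\gamma/s)\|y-z\|^2 ,
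\]
and $x_{k+1}=z$ is the unique nearest point by \eqref{gamma}.

Since $a+\mu\leq T/2$, there are at least $T/(2\mu)$ steps of this last kind. Using $\sigma\leq6a$, we see that the third coordinate of $x_n$ is at least $Ta/(4r_*)\geq TE/24$.

Finally, suppose that $\eta_n\to0$ and that $\eta_n\omega(\eta_n)^2/\mu_n$ stays away from zero along a subsequence. On this subsequence $\eta_n/\mu_n\to\infty$ and $r_*\to0$, so the construction applies, and $E_n\not\to0$ by \eqref{equiv}. The converse is Theorem~\ref{rate}.
\end{proof}

\begin{remark}
The run above has length at least $\frac T2\sqrt{a/\mu}\geq\frac T4\sqrt{\eta/\mu}$, also in the regime where it converges. If $\eta$ is fixed and $\mu\to0$, its error tends to infinity. Thus, refining the time grid without improving the approximation of the set can destroy the accuracy.
\end{remark}

For prox-regular approximations, we can decide for each individual set whether a condition of this kind is needed.

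\begin{definition}
A point $x$ of a uniformly prox-regular set $C\subset\R^d$ is a \emph{thin edge} if it is not isolated in $C$ and $N(C;x)$ contains a half-plane.
\end{definition}

\begin{theorem}\label{dichotomy}
Let $C\subset\R^d$ be $\rho$-uniformly prox-regular, where $0<\rho<\infty$, and let $0<\rho'\leq\rho/144$. Call a sequence $\eta_n\to0$ \emph{safe} if, for every $x_0\in C$ and every $f$ satisfying $(\H_1^F)$ and $(\H_2^F)$, all sequences of runs with $\rho'$-uniformly prox-regular sets $S_k$ converge uniformly to the solution.
\begin{enumerate}[(a)]
\item If $C$ has no thin edge, then every sequence $\eta_n\to0$ is safe, and the error is $O(\sqrt{\eta_n+\mu_n})$.
\item If $C$ has a thin edge, then $(\eta_n)$ is safe if and only if $\eta_n^3/\mu_n\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textit{(a)}: If $x_0$ is not isolated, then neither is any $x(t)$, and Theorem~\ref{free} applies with the constant $\rho'$. If $x_0$ is isolated, then $x(t)\equiv x_0$. The iterates lie within $\eta$ of $C$ and move by at most $2\Lambda\sigma$ per step. For small $\sigma$, they therefore stay within $\eta$ of $x_0$.

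\textit{(b)}: Sufficiency follows from Theorem~\ref{rate}. For necessity, suppose that $\eta_n^3\geq\kappa\mu_n$ along a subsequence, with $\kappa>0$. We may assume that $x_0=0$ is a thin edge and that $\R_+e_1+\R e_2\subset N(C;0)$, with $e_1,e_2$ orthonormal. Since $0$ is not isolated, there is a unit vector $h\notin N(C;0)$. Let $\theta:=\kappa/(128\rho^2)$ and
\[
f(t):=e_1\quad\text{if }t\leq T/2,\qquad f(t):=\theta h\quad\text{if }t>T/2 .
\]
The constant function $0$ does not solve \eqref{SP}. We construct runs that stay in $\eta\B$, which will complete the proof.

Let $R:=\rho/36$. For large $n$ in the subsequence, $2\mu\leq\eta\leq\min\{T,R/2\}$. Put $a:=\mu\lfloor\eta/(2\mu)\rfloor\in[\eta/4,\eta/2]$ and $b:=a^2/\rho\leq a/2$. Then
\begin{equation}\label{theta}
\mu\theta\leq\frac{\eta^3}{128\rho^2}\leq\frac{ab}{2\rho}.
\end{equation}
Define $x_k:=t_ke_1$ as long as $t_k\leq a$, and $x_k:=ae_1+(-1)^kbe_2$ afterwards. All these points have norm at most $3a/2\leq\eta$. By Lemma~\ref{realize}, they form a run with $(\rho/144)$-uniformly prox-regular sets, provided that $z:=x_{k+1}$ and $v:=x_k+q_k-x_{k+1}$ satisfy $\|v\|<R$ and \eqref{cert}.

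In the first phase, $v=0$. In the second,
\[
v=\nu+\mu\theta'h,\qquad\nu=\lambda e_1+\beta e_2\in N(C;0),
\]
where $0\leq\lambda\leq\mu$, $b\leq|\beta|\leq2b$ and $0\leq\theta'\leq\theta$. In particular, $\|v\|<R$ for large $n$. Let $y\in C$ and $D:=\|y-z\|$. Since $d_C(ae_1)=a$, we have $D\geq a-b\geq a/2$, and hence $\|y\|\leq4D$. It follows that
\[
\langle\nu,y\rangle\leq\frac{8\|\nu\|D^2}{\rho},\qquad-\langle\nu,z\rangle\leq\|\nu\|\,b\leq\frac{4\|\nu\|D^2}{\rho}.
\]
By \eqref{theta} and $b\leq\|\nu\|$, we also have $\mu\theta\leq\|\nu\|\min\{D/\rho,1/4\}$. Consequently, $\|v\|\geq3\|\nu\|/4$ and
\[
\langle v,y-z\rangle\leq\frac{13\|\nu\|D^2}{\rho}\leq\frac{18\|v\|D^2}{\rho}=\frac{\|v\|}{2R}D^2 ,
\]
which is \eqref{cert}.
\end{proof}

\begin{example}
A closed convex set with more than one point has no thin edge if and only if it has nonempty interior or is a hyperplane. Thus the unit simplex in $\R^d$, $d\geq2$, requires the cube-root condition, while a ball does not. A sphere has no thin edge either, although it has empty interior. Every point of a compact $C^2$ submanifold of positive dimension and codimension at least two is a thin edge. So is the tip of a planar cusp.
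\end{example}

\section{An Application to Complementarity Dynamical Systems}\label{S7}

Let $C(t)=\{y\in\R^d:g_i(t,y)\leq0,\ i=1,\dots,m\}$, with $g_i(t,\cdot)$ differentiable, and assume the hypotheses of Section~\ref{S4}. When the normal cones are generated by the active gradients, \eqref{SP} is the complementarity system
\[
\dot x=f(t,x)-\sum_{i=1}^m\lambda_i\nabla g_i(t,x),\qquad0\leq\lambda\perp-g(t,x)\geq0 .
\]
At step $k$, a primal-dual method is applied to the projection of $w:=x_k+q_k$. Write $g_i:=g_i(t_{k+1},\cdot)$. We accept $x_{k+1}:=z$ as soon as the method provides a pair $(z,\lambda)$ such that
\begin{equation}\label{stop}
\lambda\geq0,\qquad w-z=\sum_i\lambda_i\nabla g_i(z),\qquad\sum_i\lambda_ig_i(z)\geq0,\qquad d_{C(t_{k+1})}(z)\leq\eta .
\end{equation}

\begin{proposition}
Suppose that \eqref{stop} holds at every step, with $\eta>0$.
\begin{enumerate}[(a)]
\item If the functions $g_i$ are convex, the error is $O(\sqrt{\eta+\mu})$ as $\eta,\mu\to0$.
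\item Let the gradients $\nabla g_i$ be $L_g$-Lipschitz, fix $\beta>0$ and put $R:=\min\{\rho,1/(\beta L_g)\}$. If the accepted pairs also satisfy $\sum_i\lambda_i\leq\beta\|w-z\|$ and $\|w-z\|<R$, the error is $O(\sqrt\mu+(\eta^3/\mu)^{1/4})$ as $\mu\to0$ and $\eta^3/\mu\to0$. Under the normal cone condition of Theorem~\ref{free}, it is $O(\sqrt{\eta+\mu})$ as $\eta,\mu\to0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $v:=w-z$ and $y\in C(t_{k+1})$. By \eqref{stop}, $\sum_i\lambda_i(g_i(y)-g_i(z))\leq0$. In case (a), this gives $\langle v,y-z\rangle\leq0$. Hence $z$ is the projection of $w$ onto the convex outer approximation $(C(t_{k+1})+\eta\B)\cap\{y:\langle v,y-z\rangle\leq0\}$, and Theorem~\ref{rate} applies with $\omega=0$. In case (b), we obtain
\[
\langle v,y-z\rangle\leq\frac{L_g}{2}\|y-z\|^2\sum_i\lambda_i\leq\frac{\|v\|}{2R}\|y-z\|^2 .
\]
By Lemma~\ref{realize}, the iterates form a run with $(R/4)$-uniformly prox-regular sets. We conclude by Theorems~\ref{rate} and~\ref{free}.
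\end{proof}

\begin{example}
For the circuits with ideal diodes in \cite[Section 7]{GLV25}, a change of variables gives $C(t)=\{y:Ay\leq b(t)\}$ and an affine $f$, which is covered by Remark~\ref{growth}. Every iterate $\lambda\geq0$ of the dual projected gradient method defines $z=w-A^\top\lambda$, so the first two conditions in \eqref{stop} hold. The third is enforced by replacing $\lambda$ with $s\lambda$, where $s\in[0,1]$ maximizes the dual objective
\[
s\langle\lambda,Aw-b\rangle-\tfrac12s^2\|A^\top\lambda\|^2 .
\]
The fourth can be checked through Hoffman's bound $d_{C(t)}(z)\leq c_A\|[Az-b(t)]_+\|$, where $c_A$ depends only on $A$ \cite{Hof52}. It is therefore enough that the constraint violation tend to zero, at any rate. Unlike the criterion of \cite[Lemma 7.2]{GLV25}, this test does not involve the unknown dual solution.
\end{example}

\section{Concluding Remarks}\label{S8}

We have determined how accurate an outer approximation must be when it replaces the moving set in the catching-up algorithm. The condition $\eta\,\omega(\eta)^2=o(\mu)$ is sufficient for prox-regular and for ball compact subsmooth moving sets, and it is necessary for every nonzero modulus. For prox-regular approximations of a fixed set in finite dimension, only two behaviors occur, and thin edges distinguish them.

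Two questions remain open. The cube-root threshold is already necessary in the plane by Theorem~\ref{dichotomy}, but our lower bound on the \emph{rate} uses three dimensions, and we do not know the optimal planar rate. We have also not extended the dichotomy to subsmooth approximations or to infinite-dimensional spaces.

\end{document}
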